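# A Pathwise Proof of BIC Consistency for Hawkesian Graphical Event Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Hawkesian graphical event model (HGEM) uses a directed graph to record which types of events excite which others. Yu et al. (2020) state that, for exponential kernels, the BIC score asymptotically prefers the true graph to each of its subgraphs and supergraphs. We give a short, self-contained proof of this theorem. Both cases follow from one likelihood inequality that holds for every event stream, and whose quadratic term comes from the jumps of the intensity at isolated events. The argument uses no ergodic theorem, central limit theorem, Fisher information or preliminary consistency result. It covers the unidentifiable decay rates of superfluous arrows, and it also applies to graphs that are not nested with the true one.

**Keywords:** Bayesian information criterion; Graphical event models; Hawkes processes; Likelihood inequalities; Loss of identifiability

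## 1. Introduction

Streams of labeled, time-stamped events are often analyzed to find out which labels drive which. Graphical event models express the answer as a directed graph (Didelez, 2008), which is commonly chosen by minimizing a BIC score (Gunawardana and Meek, 2016). In the HGEMs of Yu et al. (2020), the intensities are those of a Hawkes process (Hawkes, 1971). The main theorem of that paper, its Theorem 4, is the consistency of BIC for exponential kernels.

The published proof is brief because it imports both halves of the theorem. For a graph with too few arrows, it cites a likelihood separation result of Guo et al. (2018). That result rests on ten lemmas, involving cumulants, ergodicity, identifiability and truncation of the stationary intensity, followed by a covering argument. For a graph with too many arrows, it cites Ogata (1978) for the boundedness in probability of the log-likelihood ratio. This step needs further justification, because Ogata's theory concerns identifiable models with nonsingular information. A superfluous arrow has true amplitude zero, so its decay rate is unidentifiable and the information is singular.

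The closest work that addresses this difficulty is Goda (2021). For a different selection procedure, Goda proves a large deviation inequality for Hawkes likelihood ratios with such nuisance parameters. The proof uses geometric ergodicity, the quasi-likelihood theory of Yoshida (2011), and quadratic nondegeneracy of the limiting likelihood.

In this paper we never form a limiting likelihood. An event with no close neighbor makes the difference between a candidate intensity and the true one jump, in value and in slope, and these two jumps reveal the errors in amplitude and decay rate. Counting such events gives a quadratic bound on the likelihood for all parameters at once. What remains is to estimate three scalar statistics, for which moment bounds suffice.

Several ingredients are borrowed. Balancing a linear noise term against a quadratic loss is standard (van der Vaart, 1998, Chapter 5), and Gassiat (2002) used likelihood inequalities for model selection without identifiability. Sobolev bounds on likelihood fields and exponential Lyapunov functions for Hawkes processes appear in Clinet and Yoshida (2017). Donnet et al. (2020) use windows containing a single event to pass from intensities to compactly supported kernels, and Bonnet et al. (2023) identify exponential kernels from the intensity along one realization. Our contribution is a deterministic, quantitative version of these last two ideas, and the short proof that it permits.

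Section 2 fixes the model, Section 3 states the results, and Section 4 concludes. All proofs are in Appendix A.

## 2. HGEMs with Exponential Kernels

### 2.1 Problem Setup

We observe on $[0,T]$ a stream of events $(t_i,e_i)$, with times $0<t_1<t_2<\cdots$ and labels in a set $\mathcal E$ of size $M$. The process $N_e$ counts the events with label $e$. A parameter is a vector $\theta=(\gamma_e,\alpha_{ek},\beta_{ek})_{e,k\in\mathcal E}$ of dimension $p=M+2M^2$. Its intensities and log-likelihood are

$$\lambda_e(t;\theta)=\gamma_e+\sum_{k}\ \sum_{i:\,t_i<t,\ e_i=k}\alpha_{ek}\exp\big(-\beta_{ek}(t-t_i)\big),$$

$$l(\theta)=\sum_e\Big(\int_0^T\log\lambda_e(t;\theta)\,dN_e(t)-\int_0^T\lambda_e(t;\theta)\,dt\Big).$$

### 2.2 Model Description

Each directed graph $\mathcal G$ on $\mathcal E$, with loops allowed, has a parameter space $\Theta_{\mathcal G}$. If the arrow $k\to e$ is absent from $\mathcal G$, then $\alpha_{ek}=0$ on $\Theta_{\mathcal G}$, and we set the irrelevant rate $\beta_{ek}$ to $1$. The true graph and parameter are $\mathcal G^\star$ and $\theta^\star\in\Theta_{\mathcal G^\star}$, with $\alpha^\star_{ek}>0$ on every arrow of $\mathcal G^\star$. We write $\lambda_e^\star=\lambda_e(\cdot\,;\theta^\star)$.

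**Assumption 1 (Compactness)** *Every $\Theta_{\mathcal G}$ is a nonempty compact set on which $\gamma_e>0$, $\alpha_{ek}\ge0$ and $\beta_{ek}>0$.*

**Assumption 2 (Stability)** *The matrix $\Phi=(\alpha^\star_{ek}/\beta^\star_{ek})$ has spectral radius less than one.*

Both hold in the exponential model of Yu et al. (2020) under their Assumptions 1–3, since the spectral radius is at most the spectral norm. We do not need the parameter spaces to be nested, or $\theta^\star$ to be an interior point.

To cover both usual ways of starting the process, we let the data have conditional intensities

$$\mu_e(t)=\lambda_e^\star(t)+r_e(t),\qquad r_e(t)=\sum_k y_{ek}\exp(-\beta^\star_{ek}t),$$

for arbitrary constants $y_{ek}\ge0$. An empty initial history is the case $y=0$. The stationary process has this form conditionally on its unobserved past. Our asymptotic conclusions all say that certain probabilities tend to zero, so they pass to the stationary process by bounded convergence.

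## 3. Consistent Learning of HGEMs

### 3.1 Overview

There are finitely many graphs, so for some $0<b<B$ all the parameter spaces lie in the box

$$Q=\{\theta:\ b\le\gamma_e\le B,\ \ 0\le\alpha_{ek}\le B,\ \ b\le\beta_{ek}\le B\}.$$

We measure the error of $\theta\in Q$ in the identifiable coordinates only:

$$d(\theta)=\sum_e|\gamma_e-\gamma_e^\star|+\sum_{e,k}|\alpha_{ek}-\alpha^\star_{ek}|+\sum_{(k\to e)\in\mathcal G^\star}|\beta_{ek}-\beta^\star_{ek}|.$$

The data enter the argument through three statistics.

- **Isolated events.** An event at time $\tau\in[1,T-1]$ is *isolated* if no other event lies in $(\tau-1,\tau+1)$. Let $I$ be the minimum, over labels, of the number of isolated events with that label.
- **Activity.** Put $a=b/2$ and $X(t)=1+\sum_{t_i<t}\exp(-a(t-t_i))$. Let $S=\int_0^TX(t)\,dt$.
- **Noise.** Let $Z=\max_{1\le i\le p}\sup_Q|\partial F/\partial\theta_i|$, where
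$$F(\theta)=\sum_e\int_0^T\log\lambda_e(t;\theta)\,\big(dN_e(t)-\lambda_e^\star(t)\,dt\big).$$

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $M,b,B,\theta^\star$ and $y$. We write $U_T=O_p(u_T)$ if $P(|U_T|>R_Tu_T)\to0$ whenever $R_T\to\infty$.

### 3.2 Parameter Learning

The first result involves no probability.

**Theorem 1 (Likelihood inequality)** *There is $c_0>0$ such that, for every $T>0$, every finite stream on $[0,T]$ and every $\theta\in Q$,*

$$l(\theta)-l(\theta^\star)\le Z\,d(\theta)-K\,d(\theta)^2,\qquad\text{where } K=c_0I^2/S. \tag{1}$$

The second gives the sizes of the three statistics.

**Proposition 2** *Under Assumptions 1 and 2, $S=O_p(T)$, $Z^2=O_p(T)$ and $T/I=O_p(1)$. Consequently $T/K=O_p(1)$ and $Z^2/K=O_p(1)$.*

Let $\widehat\theta_{\mathcal G}$ maximize $l$ over $\Theta_{\mathcal G}$.

**Remark 3** *If $\Theta_{\mathcal G}$ contains a point with $d=0$, then $l(\widehat\theta_{\mathcal G})\ge l(\theta^\star)$. Hence (1) gives the usual rate $d(\widehat\theta_{\mathcal G})\le Z/K=O_p(T^{-1/2})$. This also recovers Theorem 2 of Yu et al. (2020) for the identifiable coordinates.*

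### 3.3 Structure Learning

A graph with $|\mathcal G|$ arrows has $M+2|\mathcal G|$ free parameters, so its score is

$$BIC_T(\mathcal G)=-2\,l(\widehat\theta_{\mathcal G})+(M+2|\mathcal G|)\log T.$$

**Theorem 4 (BIC consistency)** *Under Assumptions 1 and 2, every graph $\mathcal G\ne\mathcal G^\star$ satisfies*

$$\lim_{T\to\infty}P\big(BIC_T(\mathcal G)>BIC_T(\mathcal G^\star)\big)=1.$$

Theorem 4 of Yu et al. (2020) is the case in which $\mathcal G$ is a proper subgraph or supergraph of $\mathcal G^\star$.

## 4. Conclusion and Future Work

BIC consistency for exponential HGEMs follows from a deterministic inequality and estimates of three statistics. Since all competing graphs are covered, $\mathcal G^\star$ is the unique minimizer of the score with probability tending to one. Like the original theorem, this is a statement about the score. Whether greedy forward-backward search finds the minimizer is a separate question, which we do not address.

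## Appendix A. Proofs

Besides calculus and the continuous dependence of solutions of linear differential equations on their data, we use two textbook facts about point processes (Brémaud, 1981; Daley and Vere-Jones, 2003).

- **Isometry.** If $H$ is predictable and $E\int_0^TH^2\mu_e\,dt<\infty$, then $\int_0^tH\,(dN_e-\mu_e\,ds)$ is a martingale on $[0,T]$, with second moment $E\int_0^TH^2\mu_e\,dt$ at time $T$.
- **Likelihood formula.** Given the past, the density of a configuration of events on an interval $J$ is $\prod_i\mu_{e_i}(t_i)\exp(-\int_J\sum_e\mu_e\,dt)$, with the intensities computed along that configuration.

For each fixed $n$, we have $u^n\exp(-\beta u)\le C_n\exp(-au)$ when $u\ge0$ and $\beta\ge b$. Hence, on $Q$ and for all $\theta$-derivatives $\partial^j$ of order $0\le|j|\le p+1$,

$$\lambda_e\ge b,\qquad |\partial^j\lambda_e|\le CX,\qquad b\le\mu_e\le CX. \tag{2}$$

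### A.1 Proof of Theorem 1

**Lemma 5** *Let $n=2M$ and $f(u)=v_0+\sum_{j=1}^nv_j\exp(-\rho_ju)$, with real $v_j$ and with rates $\rho_j\in[b,B]$ that need not be distinct. For $J=[-1,0]$ and for $J=[0,1]$,*

$$\int_J|f|\ge c\,\big(|v_0|+|f(0)|+|f'(0)|\big).$$

**Proof** The function $f$ solves $\prod_{j=1}^n(1+\rho_j^{-1}\tfrac{d}{du})f=v_0$. Parametrize all solutions of such equations by $\rho$ and $z=(v_0,f(0),\dots,f^{(n-1)}(0))$. The solution is linear in $z$ and continuous in $(\rho,z,u)$, and it vanishes on $J$ only if $z=0$. Thus $\int_J|f|$ has a positive minimum on the compact set $[b,B]^n\times\{\|z\|_1=1\}$. Scaling in $z$ gives the claim. ■

**Proof of Theorem 1** Write $\lambda_e=\lambda_e(\cdot\,;\theta)$ and $\Delta_e=\lambda_e-\lambda_e^\star$. By the definition of $F$,

$$l(\theta)-l(\theta^\star)=F(\theta)-F(\theta^\star)-L,\qquad L=\sum_e\int_0^T\Big(\Delta_e-\lambda_e^\star\log\frac{\lambda_e}{\lambda^\star_e}\Big)dt.$$

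*The linear term.* Obtain $\theta^\circ\in Q$ from $\theta^\star$ by replacing $\beta^\star_{ek}$ with $\beta_{ek}$ wherever $\alpha^\star_{ek}=0$. This changes no intensity, and $\|\theta-\theta^\circ\|_1=d(\theta)$. By the mean value theorem,

$$F(\theta)-F(\theta^\star)=F(\theta)-F(\theta^\circ)\le Z\,d(\theta).$$

*The quadratic term.* The integrand of $L$ equals $\int_{\lambda_e^\star}^{\lambda_e}(x-\lambda^\star_e)x^{-1}dx$, which is at least $\Delta_e^2/(2\max(\lambda_e,\lambda_e^\star))$. By (2) and Cauchy–Schwarz,

$$L\ge c\sum_e\int_0^T\frac{\Delta_e^2}{X}\,dt\ge\frac{c}{MS}\Big(\sum_e\int_0^T|\Delta_e|\,dt\Big)^2.$$

It therefore suffices to show that

$$\sum_e\int_0^T|\Delta_e|\,dt\ge c\,I\,d(\theta). \tag{3}$$

Take an isolated event $(\tau,k)$ and any label $e$. The baselines and the events before $\tau$ contribute to $\Delta_e(\tau+u)$ a function $f(u)$ of the form in Lemma 5, with constant term $\gamma_e-\gamma_e^\star$ and rates $(\beta_{ek'},\beta^\star_{ek'})_{k'\in\mathcal E}$. By isolation, $\Delta_e(\tau+u)$ equals $f(u)$ on $(-1,0)$ and $f(u)+g(u)$ on $(0,1)$, where

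$$g(u)=\alpha_{ek}\exp(-\beta_{ek}u)-\alpha^\star_{ek}\exp(-\beta^\star_{ek}u).$$

Apply Lemma 5 to $f$ on the left and to $f+g$ on the right. The triangle inequality gives

$$\int_{\tau-1}^{\tau+1}|\Delta_e|\,dt\ge c\,\big(|\gamma_e-\gamma^\star_e|+|g(0)|+|g'(0)|\big).$$

Since $g(0)=\alpha_{ek}-\alpha^\star_{ek}$ and $g'(0)+\beta_{ek}g(0)=\alpha^\star_{ek}(\beta^\star_{ek}-\beta_{ek})$, it follows that

$$\int_{\tau-1}^{\tau+1}|\Delta_e|\,dt\ge c\,\big(|\gamma_e-\gamma_e^\star|+|\alpha_{ek}-\alpha_{ek}^\star|+\alpha^\star_{ek}|\beta_{ek}-\beta^\star_{ek}|\big).$$

Sum over $e$ and over all isolated events. Each time lies in at most two of the intervals $(\tau-1,\tau+1)$, each label $k$ occurs at least $I$ times, and $\alpha^\star_{ek}>0$ on the arrows of $\mathcal G^\star$. This proves (3). ■

### A.2 Proof of Proposition 2

We begin with a standard moment bound, which is the only place where stability is used.

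**Lemma 6** *For every $q\ge1$ there is $C_q$ such that $E\int_0^TX^q\,dt\le C_qT$ for all $T\ge1$.*

**Proof** Write $\mu_e=\gamma_e^\star+\sum_kY_{ek}$, where $Y_{ek}$ starts at $y_{ek}$, decays at rate $\beta^\star_{ek}$, and jumps by $\alpha_{ek}^\star$ at each event with label $k$. By Assumption 2, the positive vector $w=3\sum_{n\ge0}(\Phi^\top)^n\mathbf 1$ is finite, and $w_k=3+\sum_ew_e\Phi_{ek}$. Put

$$V=X+\sum_{e,k}w_eY_{ek}/\beta^\star_{ek}.$$

Then $V$ jumps by $w_k-2$ at an event with label $k$. Between events, $V'\le C-aX-\sum_ew_e\mu_e$. Also $X\le V\le C(X+\sum_e\mu_e)$.

Choose $s>0$ so small that $\exp(s(w_k-2))-1\le s(w_k-1)$ for all $k$. The drift of $W=\exp(sV)$ is then at most

$$sW\Big(V'+\sum_k(w_k-1)\mu_k\Big)\le sW\Big(C-aX-\sum_k\mu_k\Big)\le W(C-cV)\le C'-W.$$

The last step holds because $\exp(sv)(C+1-cv)$ is bounded above for $v\ge0$.

Up to the $n$-th event all these processes are bounded. Stopping there, taking expectations and using $W\ge0$ gives

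$$E\int_0^{T\wedge t_n}W\,dt\le W(0)+C'T.$$

As $\mu_e\le CW$, this implies $nP(t_n\le T)\le E\sum_eN_e(T\wedge t_n)\le CT$, so $t_n\to\infty$ almost surely. Let $n\to\infty$ and use $X^q\le C_qW$. ■

**Proof of Proposition 2** *Activity.* Lemma 6 with $q=1$ gives $ES\le CT$, so $S=O_p(T)$.

*Noise.* Fix $\theta\in Q$ and $1\le|j|\le p+1$. The process $H_e=\partial^j\log\lambda_e$ is predictable, and $|H_e|\le CX^{p+1}$ by (2). We have

$$\partial^jF(\theta)=\sum_e\int_0^TH_e\,(dN_e-\mu_e\,dt)+\sum_e\int_0^TH_e\,r_e\,dt.$$

Use the isometry on the first sum, and Cauchy–Schwarz with $\int_0^\infty r_e^2\,dt<\infty$ on the second. By (2) and Lemma 6,

$$E\big(\partial^jF(\theta)\big)^2\le C\,E\int_0^TX^{2p+3}\,dt\le CT.$$

On a fixed interval, the fundamental theorem of calculus gives $\sup f^2\le C\int(f^2+f'^2)$. Applying this to each $\partial F/\partial\theta_i$, one coordinate at a time, yields

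$$Z^2\le C\sum_{1\le|j|\le p+1}\int_Q(\partial^jF)^2\,d\theta.$$

Hence $EZ^2\le CT$, so $Z^2=O_p(T)$.

*Isolated events.* Fix a label $k$ and put $m=\lfloor T/3\rfloor$. For $0\le n<m$, let $\xi_n=1$ if $(3n,3n+3]$ contains exactly one event, and that event has label $k$ and lies in $(3n+1,3n+2)$. Otherwise let $\xi_n=0$. Each $n$ with $\xi_n=1$ supplies an isolated event.

Let $\pi_n$ be the conditional mean of $\xi_n$ given the history up to time $3n$. Almost surely no event falls at time $3n$. Along any configuration with $\xi_n=1$, we then have $X\le X(3n)+1\le2X(3n)$ throughout the block. The likelihood formula and (2) give

$$\pi_n\ge b\exp\big(-CX(3n)\big).$$

Since $X$ decays at rate at most $a$, we have $X(3n)\le\exp(a)\int_{3n}^{3n+1}X\,dt$, and so $\sum_{n<m}X(3n)\le CS$. By Jensen's inequality,

$$\frac1m\sum_{n<m}\pi_n\ge b\exp(-CS/m).$$

The variables $\xi_n-\pi_n$ are martingale differences bounded by one, so their average has second moment at most $1/m$. Taking the minimum over the finitely many labels,

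$$I/m\ge b\exp(-CS/m)-O_p(m^{-1/2}).$$

Since $S/m=O_p(1)$, this gives $T/I=O_p(1)$.

Finally, $T/K=c_0^{-1}(S/T)(T/I)^2$ and $Z^2/K=(Z^2/T)(T/K)$ are both $O_p(1)$. ■

### A.3 Proof of Theorem 4

**Proof** By Proposition 2, $K>0$ with probability tending to one. On that event, combine (1) with $l(\widehat\theta_{\mathcal G^\star})\ge l(\theta^\star)$ and $2Zd\le Z^2/K+Kd^2$ to get

$$BIC_T(\mathcal G)-BIC_T(\mathcal G^\star)\ \ge\ K\,d(\widehat\theta_{\mathcal G})^2+2\big(|\mathcal G|-|\mathcal G^\star|\big)\log T-Z^2/K.$$

The last term is $O_p(1)$. If $\mathcal G$ properly contains $\mathcal G^\star$, the right side is at least $2\log T-O_p(1)$.

Otherwise $\mathcal G$ misses some arrow $k\to e$ of $\mathcal G^\star$, so $d(\widehat\theta_{\mathcal G})\ge\alpha^\star_{ek}>0$. The right side is then at least $(\alpha^\star_{ek})^2K-2M^2\log T-O_p(1)$, where $T/K=O_p(1)$.

In both cases the difference of scores tends to $+\infty$ in probability. ■
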